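\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage{mdframed}

\newmdenv[backgroundcolor=gray!10,linewidth=0pt,skipabove=7pt,innertopmargin=4pt]{result}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lmc}{\mathcal{L}_{\mathrm{MC}}}
\newcommand{\Ltd}{\mathcal{L}_{\mathrm{TD}}}
\newcommand{\Lsm}{\mathcal{L}_{\mathrm{SM}}}
\newcommand{\Lfw}{\mathcal{L}_{\mathrm{fw}}}
\newcommand{\Lbw}{\mathcal{L}_{\mathrm{bw}}}
\newcommand{\Ldens}{\mathcal{L}_{\mathrm{dens}}}
\DeclareMathOperator{\spn}{span}

\title{Gradient Matching without Gradients:\\ A Short Proof of the TD-JEPA Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
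\maketitle

\begin{abstract}
Latent prediction lets a reinforcement learning agent train its representations without rewards or reconstruction. The main theorem on TD-JEPA \citep{bagatella} explains what the temporal-difference (TD) form of this objective learns: its gradients and optimal predictors agree with those of TD losses for the successor measure, and the predictors return oblique projections of successor features. The existing proof evaluates eight matrix gradients and solves for the predictors. We prove the full theorem with neither step. Expanding a square shows that the losses being compared differ by a constant, and the orthogonality principle of least squares identifies the predictors. The same identity gives the Monte-Carlo version of the theorem and, after a change of variables, its extension to general state distributions, covariances and transition kernels.
\end{abstract}

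\section{Introduction}

A common way to learn state representations in reinforcement learning (RL) is to predict the embedding of a future state from that of the current one \citep{grill,schwarzer}. Since the target is itself being learned, it is not clear what such an objective retains about the environment. For one-step prediction with linear predictors, \citet{tang} and \citet{khetarpal} relate it to low-rank approximation of transition matrices.

\citet{bagatella} extend this picture to long horizons and multiple policies. Their algorithm, TD-JEPA, trains a state encoder and a task encoder to predict each other through a temporal-difference (TD) loss. Their main result (Theorem~3 there) ties this loss to forward and backward TD learning of successor measures \citep{blier}. Its proof, the only one we know of, is by direct calculation. It puts the sampled loss in matrix form, differentiates four losses in two variables each, solves for the stationary predictors, and rearranges the solution into an idempotent matrix applied to the successor features. The Monte-Carlo (MC) counterpart takes seven more gradients.

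This paper compares the losses themselves, so that none of these fifteen gradients has to be computed. We use three observations: \textbf{1)} once the targets are frozen, a latent loss and its successor measure counterpart are the same quadratic function of the prediction, up to a constant; \textbf{2)} the condition for a TD predictor to be optimal is the definition of an orthogonal projection, for the inner product given by $I-\gamma P$; \textbf{3)} the claims on the task encoder are those on the state encoder with the names exchanged. Each ingredient is elementary and has precedents, notably in \citet{blier}, \citet{scherrer} and \citet{ollivier} (see App.~\ref{app:related}). Our contribution is the short proof they give together, which consists of App.~\ref{app:prop} and App.~\ref{app:td}.

\section{Preliminaries}\label{sec:prelims}

We work in the tabular setting of \citet[Sec.~4]{bagatella}. There are $S$ states, a discount $\gamma\in[0,1)$, and policies indexed by a random $z\in\mathcal Z$.\footnote{As in their proofs, each $z$ has positive probability. The proofs of Th.~\ref{th:mc} and \ref{th:td} treat one $z$ at a time, so they also cover any law for which the losses are finite, with ``all $z$'' read as ``almost all $z$''.} Policy $z$ has transition matrix $P_z$ and successor measure $M_z=\sum_{t\ge0}\gamma^tP_z^{t+1}$. The Bellman equation reads
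\begin{equation}\label{eq:bellman}
A_zM_z=P_z,\qquad A_z:=I-\gamma P_z .
\end{equation}
The state and task encoders are matrices $\phi\in\R^{S\times d_\phi}$ and $\psi\in\R^{S\times d_\psi}$, and $M_z\psi$ is the matrix of successor features of $\psi$. A predictor is a family of matrices $T=(T_z)_z$. We write $X(s)$ for row $s$ of $X$, $\spn X$ for its column space, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the Frobenius inner product and norm. The assumptions of \citet{bagatella} are
\begin{center}
(A1) $\phi^\top\phi=I$ and $\psi^\top\psi=I$;\quad (A2) states are weighted uniformly;\quad (A3) $P_z=P_z^\top$ for all $z$.
\end{center}

\textbf{Latent-predictive losses.} A bar denotes a frozen (stop-gradient) copy. Under A2, and omitting the factor $1/S$ as they do, the MC-JEPA and TD-JEPA losses are\footnote{\citet{bagatella} write $s^+\sim M_z(\cdot|s)$, although this measure has mass $1/(1-\gamma)$. Eq.~\ref{eq:mc} makes the normalization explicit, so that the mean target is $M_z\psi$, as in their proof.}
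\begin{align}
\Lmc(\phi,T,\psi)&=\tfrac12\E_z\sum_s\E_{s^+\sim(1-\gamma)M_z(\cdot|s)}\big\|(\phi T_z)(s)-\bar\psi(s^+)/(1-\gamma)\big\|^2,\label{eq:mc}\\
\Ltd(\phi,T,\psi)&=\tfrac12\E_z\sum_s\E_{s'\sim P_z(\cdot|s)}\big\|(\phi T_z)(s)-\bar\psi(s')-\gamma(\bar\phi\bar T_z)(s')\big\|^2.\label{eq:td}
\end{align}
These train $\phi$ with predictors of size $d_\phi\times d_\psi$. The losses $\Lmc(\psi,T,\phi)$ and $\Ltd(\psi,T,\phi)$ train $\psi$ with predictors of size $d_\psi\times d_\phi$.

\textbf{Successor measure losses.} They are compared with three losses on $S\times S$ matrices:
\begin{align}
\Lsm(\phi,T,\psi)&=\tfrac12\E_z\|\phi T_z\psi^\top-M_z\|^2,\\
\Lfw(\phi,T,\psi)&=\tfrac12\E_z\|\phi T_z\psi^\top-P_z-\gamma P_z\bar\phi\bar T_z\bar\psi^\top\|^2,\\
\Lbw(\phi,T,\psi)&=\tfrac12\E_z\|\psi T_z\phi^\top-P_z^\top-\gamma P_z^\top\bar\psi\bar T_z\bar\phi^\top\|^2.
\end{align}

\textbf{Gradients and optimal predictors.} Gradients are taken with the frozen copies held constant, and then evaluated with each copy equal to its original. For fixed encoders, $T^\star$ is \emph{optimal} if it minimizes the loss over $T$ when $\bar T=T^\star$. All the losses are convex in $T$, so this is equivalent to a vanishing gradient in $T$, which is the condition used by \citet{bagatella}.

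We will use the \emph{orthogonality principle}: given an inner product on $\R^S$, a subspace $V$ and a vector $y$, there is exactly one $x\in V$ with $x-y\perp V$. It is the point of $V$ nearest to $y$, and $y\mapsto x$ is the orthogonal projection onto $V$. We apply it to matrices column by column.

\section{Latent Prediction as Least Squares}

Each loss above fits a prediction to a frozen target. A successor measure loss decodes the prediction with $\psi^\top$ and compares it with a matrix $K$. A latent loss compares the prediction with noisy samples of the encoded matrix $K\psi$. These are the same problem.

\begin{result}
\begin{proposition}\label{prop:ls}
Let $\psi^\top\psi=I$ and $K\in\R^{S\times S}$. For each state $s$, let $y_s$ be a square-integrable random vector with mean $(K\psi)(s)$. Then, as functions of $X\in\R^{S\times d_\psi}$,
\[
\sum_s\E\|X(s)-y_s\|^2\;\doteq\;\|X-K\psi\|^2\;\doteq\;\|X\psi^\top-K\|^2,
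\]
where $\doteq$ means that the difference does not depend on $X$.
\end{proposition}
\end{result}

The matrix $K$ is arbitrary. In particular it may contain a frozen copy of $X$, which is why bootstrapping needs no separate treatment.

\section{Theoretical Analysis}\label{sec:theory}

Theorems~\ref{th:mc}--\ref{th:td} are those of \citet{bagatella}, with the same numbers. The proofs are in App.~\ref{app:proofs} and use no result from that paper.

\subsection{Monte-Carlo losses}

Let $\Pi_\phi$ and $\Pi_\psi$ be the Euclidean orthogonal projections onto $\spn\phi$ and $\spn\psi$. The choice $K=M_z$ in Prop.~\ref{prop:ls} gives the following.

\begin{result}
\begin{theorem}\label{th:mc}
Assume A1--A3. The losses $\Lsm(\phi,\cdot,\psi)$, $\Lmc(\phi,\cdot,\psi)$, $\Lmc(\psi,\cdot,\phi)$ have unique optimal predictors $T^\star$, $T^\star_\phi$, $T^\star_\psi$, and
\begin{enumerate}
\item $\phi T^\star_{\phi,z}=\phi T^\star_z=\Pi_\phi M_z\psi$ and $\psi T^\star_{\psi,z}=\psi(T^\star_z)^\top=\Pi_\psi M_z\phi$ for all $z$;
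\item $\nabla_\phi\Lmc(\phi,T,\psi)=\nabla_\phi\Lsm(\phi,T,\psi)$ and $\nabla_\psi\Lmc(\psi,T,\phi)=\nabla_\psi\Lsm(\phi,T^\top,\psi)$ for all $T$ of the appropriate size.
\end{enumerate}
\end{theorem}
\end{result}

\subsection{Temporal-difference losses}

Assumption A1 is natural because training preserves it. Consider the flow
\begin{equation}\label{eq:flow}
\dot\phi=-\nabla_\phi\Ltd(\phi,T_\phi,\psi),\qquad \dot\psi=-\nabla_\psi\Ltd(\psi,T_\psi,\phi),
\end{equation}
in which $T_\phi$ and $T_\psi$ are optimal for their respective losses at every time.

\begin{result}
\begin{theorem}\label{th:cov}
The matrices $\phi^\top\phi$ and $\psi^\top\psi$ are constant along any solution of Eq.~\ref{eq:flow}. This holds for any weighting of the states in Eq.~\ref{eq:td}, and without A1 or A3.
\end{theorem}
\end{result}

The main theorem does not depend on Th.~\ref{th:mc} or Th.~\ref{th:cov}. To state it, note that under A3 the matrix $P_z$ is symmetric and stochastic, so its eigenvalues lie in $[-1,1]$. Hence $(u,v)\mapsto u^\top A_zv$ is an inner product on $\R^S$. Let $\tilde\Pi_{\phi,z}$ and $\tilde\Pi_{\psi,z}$ be the projections onto $\spn\phi$ and $\spn\psi$ that are orthogonal for this inner product. In Euclidean terms they are oblique projections.

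\begin{result}
\begin{theorem}\label{th:td}
Assume A1--A3. The losses $\Lfw(\phi,\cdot,\psi)$, $\Lbw(\phi,\cdot,\psi)$, $\Ltd(\phi,\cdot,\psi)$, $\Ltd(\psi,\cdot,\phi)$ have unique optimal predictors $T^\star_{\mathrm{fw}}$, $T^\star_{\mathrm{bw}}$, $T^\star_\phi$, $T^\star_\psi$, and
\begin{enumerate}
\item $\phi T^\star_{\phi,z}=\phi T^\star_{\mathrm{fw},z}=\tilde\Pi_{\phi,z}M_z\psi$ and $\psi T^\star_{\psi,z}=\psi T^\star_{\mathrm{bw},z}=\tilde\Pi_{\psi,z}M_z\phi$ for all $z$;
\item $\nabla_\phi\Ltd(\phi,T,\psi)=\nabla_\phi\Lfw(\phi,T,\psi)$ and $\nabla_\psi\Ltd(\psi,T,\phi)=\nabla_\psi\Lbw(\phi,T,\psi)$ for all $T$ of the appropriate size.
\end{enumerate}
\end{theorem}
\end{result}

The MC and TD predictors are thus both best approximations of the successor features, and differ only in the norm that measures the error. By the usual formula for an orthogonal projection, $\tilde\Pi_{\phi,z}=\phi(\phi^\top A_z\phi)^{-1}\phi^\top A_z$. This is the matrix found by \citet{bagatella}, although our proof does not need the formula.

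\begin{remark}
The October 2025 version of \citet{bagatella} prints $\Lfw$ in the last identity of Statement~2, while its proof establishes the identity with $\Lbw$, as above. The printed form is a misprint. For two states swapped by $P$, with $\phi=\psi=e_1$ and $T=1$, one has $\nabla_\psi\Ltd(\psi,T,\phi)=e_1-(1+\gamma)e_2$ and $\nabla_\psi\Lfw(\phi,T,\psi)=e_1-e_2$.
\end{remark}

\begin{remark}
Prop.~\ref{prop:ls} does not depend on how $X$ is parameterized. Our proof of Statement~2 therefore applies unchanged to any differentiable nonlinear predictor in place of $\phi\mapsto\phi T_z$ and $\psi\mapsto\psi T_z$. App.~\ref{app:relaxed} removes A1--A3 by a change of variables.
\end{remark}

\section{Conclusion}

The gradients of TD-JEPA match those of TD learning on successor measures because, with frozen targets, the two pose the same least-squares problem. The optimal predictor is then read off from the orthogonality of the residual. Like the original theorem, this describes the update of each encoder with the other held fixed. It does not establish convergence of the coupled TD flow in Eq.~\ref{eq:flow}, which we leave to future work.

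\begin{thebibliography}{99}

\bibitem[Bagatella et~al.(2025)]{bagatella}
M.~Bagatella, M.~Pirotta, A.~Touati, A.~Lazaric, and A.~Tirinzoni.
TD-JEPA: Latent-predictive representations for zero-shot reinforcement learning.
arXiv:2510.00739, 2025. Also in \emph{ICLR}, 2026. Numbering refers to the arXiv version.

\bibitem[Blier et~al.(2021)]{blier}
L.~Blier, C.~Tallec, and Y.~Ollivier.
Learning successor states and goal-dependent values: A mathematical viewpoint.
arXiv:2101.07123, 2021.

\bibitem[Cui et~al.(2026)]{cui}
J.~Cui, Q.~Zhang, H.~Wen, L.~Cheng, and Y.~Wang.
A generalization theory for JEPA-based world models.
arXiv:2606.27014, 2026.

\bibitem[Grill et~al.(2020)]{grill}
J.-B.~Grill et~al.
Bootstrap your own latent: A new approach to self-supervised learning.
In \emph{NeurIPS}, 2020.

\bibitem[HaoChen et~al.(2021)]{haochen}
J.~Z.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral contrastive loss.
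In \emph{NeurIPS}, 2021. arXiv:2106.04156.

\bibitem[Khetarpal et~al.(2024)]{khetarpal}
K.~Khetarpal, Z.~D.~Guo, et~al.
A unifying framework for action-conditional self-predictive reinforcement learning.
arXiv:2406.02035, 2024.

\bibitem[Kunin et~al.(2021)]{kunin}
D.~Kunin, J.~Sagastuy-Brena, S.~Ganguli, D.~L.~K.~Yamins, and H.~Tanaka.
Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics.
In \emph{ICLR}, 2021. arXiv:2012.04728.

\bibitem[Ollivier(2018)]{ollivier}
Y.~Ollivier.
Approximate temporal difference learning is a gradient descent for reversible policies.
arXiv:1805.00869, 2018.

\bibitem[Scherrer(2010)]{scherrer}
B.~Scherrer.
Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view.
In \emph{ICML}, 2010. arXiv:1011.4362.

\bibitem[Schwarzer et~al.(2021)]{schwarzer}
M.~Schwarzer, A.~Anand, R.~Goel, R.~D.~Hjelm, A.~Courville, and P.~Bachman.
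Data-efficient reinforcement learning with self-predictive representations.
In \emph{ICLR}, 2021.

\bibitem[Tang et~al.(2023)]{tang}
Y.~Tang, Z.~D.~Guo, P.~H.~Richemond, et~al.
Understanding self-predictive learning for reinforcement learning.
In \emph{ICML}, 2023. arXiv:2212.03319.

\bibitem[Touati and Ollivier(2021)]{touati21}
A.~Touati and Y.~Ollivier.
Learning one representation to optimize all rewards.
In \emph{NeurIPS}, 2021. arXiv:2103.07945.

\bibitem[Touati et~al.(2023)]{touati23}
A.~Touati, J.~Rapin, and Y.~Ollivier.
Does zero-shot reinforcement learning exist?
In \emph{ICLR}, 2023. arXiv:2209.14935.

\end{thebibliography}

\appendix

\section{Extended Related Work}\label{app:related}

\paragraph{Successor measures and successor features}
The closest precedent for our use of Prop.~\ref{prop:ls} is in \citet{blier}. For a model $F^\top B$ of the successor measure with $B$ fixed and orthonormal, they note that the forward TD update of $F$ is the usual TD update for the successor features of $B$. \citet{touati21} and \citet{touati23} develop this link, including the inverse covariance that appears in App.~\ref{app:relaxed}. We use the link at the level of losses, where one statement covers encoders and predictors, and both MC and TD targets.

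\paragraph{Theory of latent-predictive representations}
Expanding a square to turn a sampled loss into a matrix factorization loss is a standard device. It appears in Lemma~3.2 of \citet{haochen} and in the derivation of the forward-backward loss by \citet{touati23}. \citet[Th.~3.1]{cui} prove an identity of this kind for a one-step JEPA loss with an added uniformity term. \citet{khetarpal} identify the trace objectives of one-step latent prediction with low-rank approximation errors, up to constants. These last two results do not involve TD bootstrapping. Conservation of the covariance is due to \citet{tang} for one-step prediction, who also note that it extends beyond the squared loss. Our proof of Th.~\ref{th:cov} is their argument, phrased as the passage from a symmetry to a conservation law \citep{kunin}.

\paragraph{Geometry of TD learning}
\citet{scherrer} showed that the linear TD solution is an oblique projection of the value function. For reversible chains, \citet{ollivier} showed that TD is gradient descent on a mixture of the Dirichlet and $L^2$ errors, which is the quadratic form of $I-\gamma P$. We take the inner product from there. The resulting description of the fixed point is known in numerical analysis as Galerkin orthogonality.

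\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:ls}}\label{app:prop}

We have $\|X\psi^\top\|=\|X\|$ and $\langle X\psi^\top,K\rangle=\langle X,K\psi\rangle=\sum_s\E\langle X(s),y_s\rangle$. Hence each of the three expressions expands to $\|X\|^2-2\langle X,K\psi\rangle$ plus a term free of $X$. \qed

\subsection{Proof of Theorem~\ref{th:mc}}

By A3 each $M_z$ is symmetric, so transposing inside the norm gives $\Lsm(\phi,T^\top,\psi)=\Lsm(\psi,T,\phi)$. The claims on $\psi$ are thus the claims on $\phi$ with the encoders exchanged, and we prove the latter.

Fix $\psi=\bar\psi$. The target in Eq.~\ref{eq:mc} has mean $(M_z\psi)(s)$. By Prop.~\ref{prop:ls}, as functions of $(\phi,T)$,
\[
\Lmc(\phi,T,\psi)\doteq\tfrac12\E_z\|\phi T_z-M_z\psi\|^2\doteq\Lsm(\phi,T,\psi).
\]
The middle expression is minimal exactly when $\phi T_z=\Pi_\phi M_z\psi$ for all $z$, which determines $T$ because $\phi$ is injective. This is Statement~1. Statement~2 holds because functions that differ by a constant have the same gradient. \qed

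\subsection{Proof of Theorem~\ref{th:cov}}\label{app:cov}

Fix a time and freeze the targets. The loss depends on $(\phi,T)$ only through the products $\phi T_z$. For any $d_\phi\times d_\phi$ matrix $B$, replacing $\phi$ by $\phi(I+\epsilon B)$ therefore has the same effect as replacing each $T_z$ by $(I+\epsilon B)T_z$, which cannot lower the loss when $T$ is optimal. The derivative at $\epsilon=0$ thus vanishes, that is, $\langle\dot\phi,\phi B\rangle=0$. As $B$ is arbitrary, $\phi^\top\dot\phi=0$, and so $\frac{d}{dt}(\phi^\top\phi)=0$. The same argument applies to $\psi$. \qed

\subsection{Proof of Theorem~\ref{th:td}}\label{app:td}

By A3, $\Lbw(\phi,T,\psi)=\Lfw(\psi,T,\phi)$. The claims on $\psi$ are thus the claims on $\phi$ with the encoders exchanged, and we prove the latter.

Fix $\psi=\bar\psi$, and let $K_z=P_z+\gamma P_z\bar\phi\bar T_z\psi^\top$ be the frozen target of $\Lfw$. By A1, $K_z\psi=P_z(\psi+\gamma\bar\phi\bar T_z)$, and row $s$ of this matrix is the mean of the target in Eq.~\ref{eq:td}. By Prop.~\ref{prop:ls}, as functions of $(\phi,T)$,
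\begin{equation}\label{eq:key}
\Ltd(\phi,T,\psi)\doteq\tfrac12\E_z\|\phi T_z-K_z\psi\|^2\doteq\Lfw(\phi,T,\psi).
\end{equation}

\paragraph{Statement 1}
By Eq.~\ref{eq:key} and the orthogonality principle, $T$ is optimal for either loss if and only if, at $(\bar\phi,\bar T)=(\phi,T)$, each residual $\phi T_z-K_z\psi$ is orthogonal to $\spn\phi$. By Eq.~\ref{eq:bellman}, this residual is
\[
A_z\phi T_z-P_z\psi=A_z(\phi T_z-M_z\psi).
\]
So the condition says that $\phi T_z-M_z\psi$ is $A_z$-orthogonal to $\spn\phi$, which by definition means $\phi T_z=\tilde\Pi_{\phi,z}M_z\psi$. Since $\phi$ is injective, exactly one $T_z$ satisfies this.

\paragraph{Statement 2}
By Eq.~\ref{eq:key} the two losses differ by a constant, so their gradients agree. \qed

\section{Theoretical Analysis under Relaxed Assumptions}\label{app:relaxed}

\citet[App.~C]{bagatella} also treat weighted losses without A1--A3. We show that Prop.~\ref{prop:ls} covers these too. Let $D$ be the diagonal matrix of a state distribution with full support, and let $\phi,\psi$ have full column rank, so that the losses below are defined. Put $\Sigma_\psi=\psi^\top D\psi$ and $K^*=D^{-1}K^\top D$, and define
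\begin{align*}
\ell_{\mathrm{lat}}(X,\psi;K)&=\tfrac12\big\|D^{1/2}(X-K\psi\Sigma_\psi^{-1})\Sigma_\psi^{1/2}\big\|^2,\\
\ell_{\mathrm{dens}}(X,\psi;K)&=\tfrac12\big\|D^{1/2}(X\psi^\top-KD^{-1})D^{1/2}\big\|^2.
\end{align*}
In the variables
\[
X'=D^{1/2}X\Sigma_\psi^{1/2},\qquad \psi'=D^{1/2}\psi\Sigma_\psi^{-1/2},\qquad K'=D^{1/2}KD^{-1/2},
\]
these are $\frac12\|X'-K'\psi'\|^2$ and $\frac12\|X'\psi'^\top-K'\|^2$, and $\psi'^\top\psi'=I$. Prop.~\ref{prop:ls} thus gives, as functions of $X$,
\begin{equation}\label{eq:general}
\ell_{\mathrm{lat}}(X,\psi;K)\doteq\ell_{\mathrm{dens}}(X,\psi;K).
\end{equation}

\subsection{General kernels}

For a finite family of matrices $\Xi_z\in\R^{S\times S}$, let $\Ldens(\phi,T,\psi)=\E_z\,\ell_{\mathrm{dens}}(\phi T_z,\psi;\Xi_z)$ and
\[
\cL_\phi(\phi,T,\psi)=\E_z\,\ell_{\mathrm{lat}}(\phi T_z,\bar\psi;\Xi_z),\qquad
\cL_\psi(\psi,T,\phi)=\E_z\,\ell_{\mathrm{lat}}(\psi T_z,\bar\phi;\Xi_z^*).
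\]
The next statement combines Proposition~2 and Theorem~5 of \citet{bagatella}.

\begin{result}
\begin{proposition}\label{prop:general}
With the definitions above:
\begin{enumerate}
\item $\cL_\phi(\phi,T,\psi)$ and $\Ldens(\phi,T,\psi)$ have the same gradient in $(\phi,T)$, while $\cL_\psi(\psi,T,\phi)$ and $\Ldens(\phi,T^\top,\psi)$ have the same gradient in $(\psi,T)$;
\item if Eq.~\ref{eq:flow} is run with any two losses having these gradients, starting from full-rank encoders, then $\frac{d}{dt}\Ldens(\phi,T_\phi,\psi)=-\|\dot\phi\|^2-\|\dot\psi\|^2$.
\end{enumerate}
\end{proposition}
\end{result}

\begin{proof}
Since $(\Xi_zD^{-1})^\top=\Xi_z^*D^{-1}$, transposing inside the norm gives
\[
\Ldens(\phi,T^\top,\psi)=\E_z\,\ell_{\mathrm{dens}}(\psi T_z,\phi;\Xi_z^*).
\]
Both halves of Statement~1 now follow from Eq.~\ref{eq:general}.

In Statement~2, each of the two losses differs from the corresponding form of $\Ldens$ by a term that is constant in the variables it trains. The argument of App.~\ref{app:cov} therefore applies, and the encoders keep full rank. Hence $\Ldens$ is a strictly convex quadratic in $T$, and its unique minimizer $T_\phi=T_\psi^\top$ depends smoothly on the encoders. At this minimizer $\nabla_T\Ldens=0$, $\nabla_\phi\Ldens=-\dot\phi$ and $\nabla_\psi\Ldens=-\dot\psi$. The chain rule concludes, as in the original proof.
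\end{proof}

\subsection{Forward and backward TD losses}

Take $K_z=P_z+\gamma P_z\bar\phi\bar T_z\psi^\top D$, with $\psi$ fixed. Then
\[
K_zD^{-1}=P_zD^{-1}+\gamma P_z\bar\phi\bar T_z\psi^\top,\qquad
K_z\psi\Sigma_\psi^{-1}=P_z\psi\Sigma_\psi^{-1}+\gamma P_z\bar\phi\bar T_z .
\]
So $\E_z\,\ell_{\mathrm{dens}}(\phi T_z,\psi;K_z)$ and $\E_z\,\ell_{\mathrm{lat}}(\phi T_z,\psi;K_z)$ are the weighted forward TD loss and its latent counterpart in \citet[App.~C.3]{bagatella}. By Eq.~\ref{eq:general}, they have the same gradient in $(\phi,T)$ and the same optimal predictors. As in App.~\ref{app:td}, the orthogonality principle, applied to $X'$ and $\spn(D^{1/2}\phi)$, shows that $T$ is optimal if and only if
\begin{equation}\label{eq:galerkin}
\phi^\top DA_z\big(\phi T_z-M_z\psi\Sigma_\psi^{-1}\big)=0\qquad\text{for all }z.
\end{equation}
When $\phi^\top DA_z\phi$ is invertible, this says that $\phi T_z$ is the projection of $M_z\psi\Sigma_\psi^{-1}$ onto $\spn\phi$ along $\ker(\phi^\top DA_z)$. The backward pair of losses follows on replacing $(\phi,\psi,P_z,M_z)$ by $(\psi,\phi,P_z^*,M_z^*)$.

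Invertibility is automatic under A1--A3, but can fail without them. Consider the two-state chain of \citet[Example~1]{scherrer}, in which both states move to the second, and take $D=I/2$, $\phi=(1,2)^\top$, $\psi=(1,1)^\top$ and $\gamma=5/6$. Then $\phi^\top DA\phi=0$ and the left side of Eq.~\ref{eq:galerkin} equals $-3/2$ for every $T$. The gradients of the two losses still agree, but neither has an optimal predictor.

\end{document}
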